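# Three Gaussian measurements against $d$: separating pseudo-monotone from monotone variational inequalities in signal restoration

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the amount of data needed to restore a signal by a convex program, by a monotone variational inequality and by a pseudo-monotone variational inequality. For every $d\ge4$ and $\varepsilon\in(0,1)$, we construct a finite class of signals in $\mathbb R^d$ with two properties. First, for any prescribed accuracy, one Lipschitz pseudo-monotone operator restores all signals in the class from three Gaussian measurements, with probability at least $1-\varepsilon$ and stably under small noise. Second, given $d-1$ exact Gaussian measurements of a uniformly chosen signal in the class, every decoder built on a maximal monotone operator reaches a certain small positive tolerance with probability at most $\varepsilon$. These decoders include convex penalized least squares and plug-and-play schemes with firmly nonexpansive denoisers. We also prove that no such gap exists between monotone and convex restoration. On every finite class, if a monotone decoder recovers a signal exactly from $m$ Gaussian measurements with probability at least $1/2$, then a convex regularizer, common to the whole class, recovers it from $4m+O(\sqrt m)$ measurements. Both results concern the number of measurements and not the running time.

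**Keywords:** variational inequality problem; pseudo-monotone operator; maximal monotone operator; convex regularization; Gaussian measurements; signal restoration

**Mathematics Subject Classification:** 47H05, 47J20, 90C25, 94A12

## 1. Introduction

Let $M\subset\mathbb R^d$ be closed and convex, and let $A$ be a possibly set-valued operator on $\mathbb R^d$. The variational inequality problem (VIP) asks for $u\in M$ and $a\in A(u)$ such that
$$\langle a,u'-u\rangle\ge0\qquad\forall u'\in M. \tag{1.1}$$
We write $VI(M,A)$ for the set of such points $u$. One of its standard applications is the restoration of a signal $x$ from data
$$v=Fx+w, \tag{1.2}$$
where $F$ is an $m\times d$ matrix, $m<d$, and $w$ is noise. Put $M_v=\{u:Fu=v\}$. A restoration method has to select a point in or near $M_v$, using prior knowledge of the class to which $x$ belongs.

The classical selection minimizes a convex regularizer $f$ over $M_v$. For finite-valued $f$, this is the problem $VI(M_v,\partial f)$. When $F$ is Gaussian, the number of measurements it needs is well understood [1, 6, 12]. Celentano and Montanari [5] proved that no symmetric convex regularizer, subject to a width condition, can reach the Bayes error for certain priors. Related barriers for other designs appear in [18].

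Such limitations make it attractive to replace $\partial f$ by a more general operator. Pesquet et al. [17] proposed learning a maximal monotone operator, which amounts to using a firmly nonexpansive denoiser in a plug-and-play scheme. Monotone VIPs have also been used for nonlinear observations [8, 14]. The algorithmic literature goes further, to the pseudo-monotone operators of Karamardian [15].

In particular, Ofem et al. [16] developed double inertial extragradient methods for common solutions of a pseudo-monotone VIP and a quasi-nonexpansive fixed point problem. They present the passage from monotone operators, treated in [19, 20], to pseudo-monotone ones as a main gain, and image restoration as a main application. However, their restoration operator is monotone. Their non-monotone test operator is a positive scalar function times a monotone operator on the feasible set, and such a factor does not change the solutions of (1.1). This leaves the following question.

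*Can a pseudo-monotone variational inequality restore signals from substantially fewer data than every monotone one?*

We show that it can, and that the gap can be almost the entire dimension. Our contributions are as follows.

- For each $d\ge4$ and $\varepsilon\in(0,1)$, we construct a finite class $\Sigma\subset\mathbb R^d$ that is restored from **three** Gaussian measurements with probability at least $1-\varepsilon$. The operator is Lipschitz and strictly pseudo-monotone on all of $\mathbb R^d$. It depends on the prescribed accuracy, but not on $F$ or on the signal. A set-valued version gives exact recovery (Theorem 3.1(i)).
- On the same class, **$d-1$** Gaussian measurements are not enough for any monotone decoder. Its probability of reaching a fixed small tolerance is at most $\varepsilon$, even on average over the signals (Theorem 3.1(ii)). The same holds for differentiable pseudoconvex regularizers (Remark 3.2).
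- For exact recovery of finite classes from Gaussian measurements, monotone decoders save at most a factor of four over convex regularizers, up to lower-order terms (Theorem 4.1).

The separating class is designed for the purpose. It has many scales, it lies close to a three-dimensional subspace, and the tolerance is far smaller than its diameter. We make no claim about natural images. Also, exhaustive search identifies a member of any finite class from one generic measurement. The issue here is which classes of operators can express the inverse map. We know of no earlier published separation of this kind.

The construction combines two ingredients. The first is a monotone field whose induced comparison of points has cycles. Cyclic comparisons of this type are familiar from revealed preference theory [11], and we use the standard contact field of the Heisenberg group. The second is a way of inserting a sharp valley along an arbitrarily irregular Lipschitz arc transverse to the field, without losing pseudo-monotonicity. A monotone operator can imitate the valley only by changing its magnitude greatly along the arc, and the cycles forbid this.

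Section 2 contains definitions and known tools. The separation is proved in Section 3, and the comparison with convex regularization in Section 4. Section 5 applies the results to standard restoration schemes, and Section 6 concludes.

## 2. Preliminaries

We write $B(x,r)$ for a closed Euclidean ball and $\hat a=a/\|a\|$ for $a\neq0$. A Gaussian matrix has independent $N(0,1)$ entries, and $Z$ denotes a standard Gaussian vector. For a random vector or variable $X$, put $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Events not known to be measurable are given their outer probability.

In the following definitions, $u\ne u'$, $a\in A(u)$ and $a'\in A(u')$ are arbitrary. The operator $A$ is called:

$(a_1)$ monotone if $\langle a'-a,u'-u\rangle\ge0$, and maximal monotone if it also has no proper monotone extension;

$(a_2)$ pseudo-monotone if $\langle a,u'-u\rangle\ge0$ implies $\langle a',u'-u\rangle\ge0$;

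$(a_3)$ strictly pseudo-monotone if $\langle a,u'-u\rangle\ge0$ implies $\langle a',u'-u\rangle>0$.

A maximal monotone operator has closed convex values and a closed convex set of zeros [2]. Note that $u\in VI(M_v,A)$ exactly when $Fu=v$ and $A(u)$ contains a vector orthogonal to $\ker F$.

**Definition 2.1.** A *decoder* assigns a set $\mathcal D(F,v)\subset\mathbb R^d$ to each pair $(F,v)$. It *recovers $x$ within $\rho$* from $F$ if
$$\emptyset\ne\mathcal D(F,Fx)\subset B(x,\rho),$$
and it recovers $x$ *exactly* if this holds with $\rho=0$. The decoder is *monotone* if there are a maximal monotone operator $A$ and a convex set $C\subset A^{-1}(0)$, both independent of $(F,v)$, such that:

(D1) for each $u\in\mathcal D(F,v)\setminus C$, the set $A(u)$ contains a nonzero vector orthogonal to $\ker F$;

(D2) $C\cap M_v\subset\mathcal D(F,v)$.

The basic example is $VI(M_v,A)$, with $C=A^{-1}(0)$. More are given in Section 5.

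For unit vectors $a,a'$, we will use the elementary relation
$$1-\langle a,a'\rangle^2=\tfrac14\|a-a'\|^2\|a+a'\|^2\ge\tfrac12\min_{\pm}\|a\pm a'\|^2. \tag{2.1}$$
The next three lemmas are needed only in Section 4.

**Lemma 2.1.** [3] *If $\phi$ is $k$-Lipschitz, then $\phi(Z)$ has variance at most $k^2$, so its medians are within $k$ of its mean. Moreover, $\mathbb P(\phi(Z)\le\mathbb E\phi(Z)-t)\le e^{-t^2/(2k^2)}$ for $t>0$.*

For a nonempty compact set $E$ of unit vectors, let $\varpi(E)=\mathbb E\max_{u\in E}\langle Z,u\rangle$. For the unit sphere of $\mathbb R^m$, this number lies in $[\sqrt m-1,\sqrt m]$.

**Lemma 2.2.** [12] *If $E_1,E_2$ are nonempty compact sets of unit vectors and $F$ is a Gaussian matrix of matching size, then*
$$\mathbb E\min_{u\in E_1}\max_{u'\in E_2}\langle u,Fu'\rangle\ge\varpi(E_2)-\varpi(E_1).$$

**Lemma 2.3.** [4, 7] *Let $e^{-V_1}$ and $e^{-V_2}$ be probability densities on $\mathbb R^d$ with smooth potentials. Suppose that $\nabla^2V_1\preceq\alpha_1I$ and $\nabla^2V_2\succeq\alpha_2I$, where $\alpha_1,\alpha_2>0$. Then the Brenier map, that is, the gradient of a convex function carrying the first density to the second, is $\sqrt{\alpha_1/\alpha_2}$-Lipschitz.*

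## 3. Main results

Fix $d\ge4$ and $\varepsilon\in(0,1)$. For $y=(p,z)$ and $y'=(p',z')$ in $\mathbb R^2\times\mathbb R$, define
$$G_*(y)=(-p_2,p_1,1),\qquad \omega(y,y')=\langle G_*(y),y'-y\rangle=\det(p,p')+z'-z.$$
Then $\omega(y',y)=-\omega(y,y')$. A *cycle* is a triple $y_1,y_2,y_3$ for which $\omega(y_1,y_2)$, $\omega(y_2,y_3)$ and $\omega(y_3,y_1)$ are all positive.

**Lemma 3.1.** *There is a finite set $P\subset\mathbb R^3$ such that $\omega(y,y')\ne0$ for distinct $y,y'\in P$, and every subset of $P$ without a cycle has at most $\varepsilon|P|/8$ points.*

*Proof.* Let $q_1,q_2,q_3$ be the vertices of an equilateral triangle centered at $0\in\mathbb R^2$, in counterclockwise order. For $\lambda>0$, put
$$T_i(p,z)=\big(q_i+\lambda p,\ \lambda^2z-\lambda\det(q_i,p)\big).$$
Expanding the determinant gives $\omega(T_iy,T_iy')=\lambda^2\omega(y,y')$. Also, with indices modulo three, $\omega(T_iy,T_{i+1}y')\to\det(q_i,q_{i+1})>0$ as $\lambda\to0$.

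Start with $P_0=\{0\}$ and set $P_{k+1}=\bigcup_iT_iP_k$, taking $\lambda$ so small that $\omega>0$ on every $T_iP_k\times T_{i+1}P_k$. A subset of $P_{k+1}$ without a cycle misses one of the three copies of $P_k$. By induction, such a subset of $P_k$ contains at most $2^k$ of its $3^k$ points. Take $P=P_k$ with $k$ large. $\square$

Regard $P$ as a subset of $\mathbb R^3\times\{0\}\subset\mathbb R^d$. We fix the following data.

$(C_1)$ Let $G_0(u)=(G_*(u_1,u_2,u_3),0)+\mu u$. Here $\mu\in(0,1]$ is so small that, for distinct $y,y'\in P$, we have $\|G_0y\|\ge1/2$ and $\langle G_0y,y'-y\rangle$ has the sign of $\omega(y,y')$. The map $G_0$ is affine and $2$-Lipschitz, and
$$\langle G_0u'-G_0u,u'-u\rangle=\mu\|u'-u\|^2.$$
Put $\nu_y=G_0y/\|G_0y\|$ and $g_*=\max_{y\in P}\|G_0y\|$.

$(C_2)$ By continuity, choose $\beta\in(0,1/2)$ such that
$$\operatorname{sgn}\omega(y,y')\,\langle a,u'-u\rangle\ge\beta \tag{3.1}$$
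whenever $y,y'\in P$ are distinct, $u\in B(y,\beta)$, $u'\in B(y',\beta)$ and $a\in B(\nu_y,\beta)$. In particular, the balls $B(y,\beta)$ are disjoint.

$(C_3)$ Put
$$\Lambda=\frac2\beta,\qquad r=\frac1{300\Lambda^2},\qquad \Gamma=1+4\Lambda(g_*+1),\qquad \tau=\frac{\mu}{4(1/r+24\Lambda\Gamma)}.$$
Thus $3r\le\beta$ and $\tau\le\mu r/4$.

An *admissible arc at $y\in P$* is a $\Lambda$-Lipschitz map $\gamma:\mathbb R\to\mathbb R^d$ with $\gamma(0)=y$ and $\langle\nu_y,\gamma(s)-y\rangle=s$ for all $s$.

**Construction 3.1 (the operator).**

**Initialization:** Choose $\kappa\ge0$ and an admissible arc $\gamma=\gamma_y$ at each $y\in P$.

**Step 1:** Define
$$\varphi(\zeta)=\max_{\|\xi\|\le1}\Big\{\langle\xi,\zeta\rangle-\frac\kappa2\|\xi\|^2\Big\},\qquad \chi(u)=\min\Big\{1,\Big(2-\frac{\|u-y\|}{r}\Big)_+\Big\}.$$

**Step 2:** For $|s|\le4r$ and $u\in B(y,3r)$, set
$$\ell(s,u)=\langle G_0\gamma(s),u-\gamma(s)\rangle+\tau\chi(\gamma(s))\,\varphi(u-\gamma(s)).$$
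Let $s(u)$ be the solution of $\ell(s,u)=0$, and put $\zeta(u)=u-\gamma(s(u))$.

**Step 3:** On each ball $B(y,3r)$, set
$$A_\kappa(u)=G_0u+\tau\chi(u)\,\partial\varphi(\zeta(u)).$$
Outside these balls, set $A_\kappa=G_0$.

**Remark 3.1.** The function $\varphi$ is the norm if $\kappa=0$, and the Huber function otherwise. It is convex and $1$-Lipschitz, with $0\le\varphi(\zeta)\le\|\zeta\|$. Its subgradients at $\zeta$ are the vectors $\xi\in B(0,1)$ satisfying $\zeta=\max\{\|\zeta\|,\kappa\}\xi$. For $\xi\in\partial\varphi(\zeta)$ and $\xi'\in\partial\varphi(\zeta')$, we have
$$\max\{\|\zeta\|,\|\zeta'\|\}\,\|\xi-\xi'\|\le2\|\zeta-\zeta'\|. \tag{3.2}$$
Indeed, let $t=\max\{\|\zeta\|,\kappa\}$ and $t'=\max\{\|\zeta'\|,\kappa\}$, and assume $t\ge t'$. Then $t(\xi-\xi')=\zeta-\zeta'-(t-t')\xi'$, and $t-t'\le\|\zeta-\zeta'\|$.

**Lemma 3.2.** *The number $s(u)$ exists and is unique, and*
$$\ell(s,u)-\ell(s',u)\ge\tfrac14(s'-s)\qquad(-4r\le s\le s'\le4r). \tag{3.3}$$
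*The map $\zeta$ is $\Gamma$-Lipschitz on $B(y,3r)$. The operator $A_\kappa$ has nonempty compact convex values and a closed graph. If $\kappa>0$, it is single-valued and Lipschitz.*

*Proof.* Let $g=G_0y$. We can write
$$\ell(s,u)=\langle g,u-y\rangle-\|g\|s+\ell_1(s,u),$$
where
$$\ell_1(s,u)=\langle G_0\gamma(s)-g,u-\gamma(s)\rangle+\tau\chi(\gamma(s))\varphi(u-\gamma(s)).$$
On the domain of $\ell$, we have $\|G_0\gamma(s)-g\|\le8\Lambda r$ and $\|u-\gamma(s)\|\le7\Lambda r$. Hence
$$|\ell_1|\le56\Lambda^2r^2+7\Lambda r\tau<r/2,$$
and $\ell_1$ is Lipschitz in $s$ with constant $22\Lambda^2r+8\Lambda^2\tau<1/4$. Since $\|g\|\ge1/2$, we obtain (3.3) and $\ell(-4r,u)>0>\ell(4r,u)$. This proves existence and uniqueness.

The function $\ell(s,\cdot)$ is $(g_*+1)$-Lipschitz. By (3.3), $s(\cdot)$ is $4(g_*+1)$-Lipschitz, so $\zeta$ is $\Gamma$-Lipschitz. The remaining assertions follow from Remark 3.1 and the fact that $\chi$ vanishes outside $B(y,2r)$. $\square$

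The next lemma is the main step in the construction. No bound on the curvature of the arcs is needed.

**Lemma 3.3.** *The operator $A_\kappa$ is strictly pseudo-monotone on $\mathbb R^d$.*

*Proof.* Suppose that $h=u'-u\ne0$ and that $a\in A_\kappa(u)$, $a'\in A_\kappa(u')$ satisfy
$$\langle a,h\rangle\ge0\ge\langle a',h\rangle. \tag{3.4}$$
Write $a=G_0u+\tau b$ and $a'=G_0u'+\tau b'$, where $\|b\|,\|b'\|\le1$. Then
$$\mu\|h\|^2\le\tau\langle b-b',h\rangle. \tag{3.5}$$
Thus $\|h\|\le2\tau/\mu\le r$, and $b,b'$ are not both zero. Consequently, $u$ and $u'$ lie in one ball $B(y,3r)$.

Let $s,\zeta$ and $s',\zeta'$ be the values given by Step 2 at $u$ and $u'$. Write $b=\chi(u)\xi$ and $b'=\chi(u')\xi'$, with $\xi\in\partial\varphi(\zeta)$ and $\xi'\in\partial\varphi(\zeta')$. Put $N=\max\{\|\zeta\|,\|\zeta'\|\}$.

The vector $\tilde a=G_0\gamma(s)+\tau\chi(\gamma(s))\xi$ is a subgradient of the convex function $\ell(s,\cdot)$ at $u$. Moreover,
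$$\|\tilde a-a\|\le(2+\tau/r)\|\zeta\|\le3N.$$
Since $\ell(s,u)=0$, the first inequality in (3.4) gives
$$\ell(s,u')\ge\langle\tilde a,h\rangle\ge-3N\|h\|.$$
As $\ell(s',u')=0$, (3.3) yields $s-s'\le12N\|h\|$. The second inequality in (3.4) gives the same bound with $s$ and $s'$ interchanged. Therefore
$$|s-s'|\le12N\|h\|. \tag{3.6}$$

Now $h=(\zeta'-\zeta)+(\gamma(s')-\gamma(s))$. Using the monotonicity of $\partial\varphi$, followed by (3.6), (3.2) and Lemma 3.2, we get
$$\langle\xi-\xi',h\rangle\le\Lambda\|\xi-\xi'\|\,|s-s'|\le24\Lambda\|\zeta-\zeta'\|\,\|h\|\le24\Lambda\Gamma\|h\|^2.$$
It follows that
$$\langle b-b',h\rangle=(\chi(u)-\chi(u'))\langle\xi,h\rangle+\chi(u')\langle\xi-\xi',h\rangle\le(1/r+24\Lambda\Gamma)\|h\|^2.$$
By the choice of $\tau$, this contradicts (3.5). $\square$

**Lemma 3.4.** *Let $x$ lie on $\gamma_y$, with $\|x-y\|\le r/2$. Let $E$ be a linear subspace such that $|\langle G_0x,h\rangle|\le\tau\|h\|/4$ for all $h\in E$. Suppose that $e\in\mathbb R^d$ satisfies*
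$$t:=2\kappa+20\Gamma\|e\|<\tau.$$
*Then $VI(x+e+E,A_\kappa)$ consists of one point, and this point lies in $B(x+e,t)$.*

*Proof.* Let $P_E$ be the orthogonal projection onto $E$. By strong monotonicity, $P_EG_0$ is an affine bijection from $x+e+E$ onto $E$. The solutions are the fixed points of
$$u\mapsto(P_EG_0)^{-1}\big(-P_E(A_\kappa(u)-G_0u)\big).$$
This map has bounded range, nonempty convex values and a closed graph, so Kakutani's theorem gives a solution. Lemma 3.3 gives uniqueness.

Next, let $h\in E$ with $t<\|h\|\le\tau$. We show that
$$\langle a',h\rangle>0\qquad\forall a'\in A_\kappa(x+e+h). \tag{3.7}$$
The points $x+h$ and $x+e+h$ lie in $B(y,r)$, where $\chi=1$. Write $x=\gamma(s_0)$. Then $|\ell(s_0,x+h)|\le5\tau\|h\|/4$, so (3.3) gives $|s(x+h)-s_0|\le5\tau\|h\|$. Thus $\zeta'=\zeta(x+e+h)$ satisfies
$$\|\zeta'-h\|\le5\Lambda\tau\|h\|+\Gamma\|e\|\le\|h\|/10.$$
In particular, $\|\zeta'\|>\kappa$. The only subgradient of $\varphi$ at $\zeta'$ is therefore $\zeta'/\|\zeta'\|$, and its inner product with $h$ is at least $4\|h\|/5$. Since $2\|e\|\le\tau/10$, we obtain
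$$\langle a',h\rangle\ge\Big(-\frac14-\frac1{10}+\frac45\Big)\tau\|h\|>0.$$

Finally, suppose that the solution is $u=x+e+k$ with $\|k\|>t$, and let $a\in A_\kappa(u)$ be orthogonal to $E$. Choose a positive multiple $h$ of $k$ with $t<\|h\|<\min\{\|k\|,\tau\}$. Since $\langle a,h-k\rangle=0$, Lemma 3.3 gives $\langle a',h-k\rangle>0$ for $a'\in A_\kappa(x+e+h)$. This contradicts (3.7). $\square$

We now choose the arcs so that monotone operators cannot follow them. Define the open cones
$$K_y=\{h:\langle\nu_y,h\rangle>\beta\|h\|/2\}.$$
For $\sigma\in\{-1,1\}$, call a pair of unit vectors *$\sigma$-aligned at $y$* if both are at distance less than $\beta$ from $\sigma\nu_y$.

**Lemma 3.5.** *For each $\theta\in(0,1)$, there are $c\in(0,1)$ and finite sets $\mathcal H_y\subset K_y$ of unit vectors, of a common size $H$, with the following properties.*

*(i) For every vector $b$, some $h\in\mathcal H_y$ satisfies $|\langle b,h\rangle|\ge c\|b\|$.*

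*(ii) Let $a,a'$ be unit vectors with $\min_\pm\|a\pm a'\|\ge\theta$, which are not $\sigma$-aligned at $y$ for either sign. Then some $h\in\mathcal H_y$ satisfies $\langle a,h\rangle\langle a',h\rangle\le-c$.*

*Proof.* It suffices to treat one $y$ and then rotate. Including a basis from $K_y$ ensures (i). The pairs in (ii) form a compact set, so it is enough to find, for each pair, some $h\in K_y$ giving a negative product.

If one vector is within $\beta$ of $\nu_y$ and the other is within $\beta$ of $-\nu_y$, take $h=\nu_y$. Otherwise one of them, say $a$, has distance at least $\beta$ from both $\pm\nu_y$. By (2.1), the vector $\nu_y-\langle a,\nu_y\rangle a$ has norm greater than $\beta/2$. Its inner product with $\nu_y$ is its squared norm, so it belongs to $K_y\cap a^\perp$.

The set $K_y\cap a^\perp$ is open in $a^\perp$, and $a'$ is not parallel to $a$. Hence it contains a vector $h_0$ with $\langle a',h_0\rangle\ne0$. Adding to $h_0$ a small multiple of $a$, of the appropriate sign, gives the required vector. $\square$

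**Construction 3.2 (the signals).**

**Step 1:** Split a Gaussian $3\times d$ matrix as $[F_1,F_2]$, with $F_1$ square. Choose $R\ge1$ such that
$$\|F_1^{-1}\|\le R,\qquad\|F_2\|\le R \tag{3.8}$$
holds with probability at least $1-\varepsilon$. Set
$$\eta=\frac{\tau}{8g_*R^2}<1,\qquad W=\operatorname{diag}(1,1,1,\eta,\dots,\eta).$$

**Step 2:** Choose $\theta\in(0,1)$ such that a uniformly random unit vector $k\in\mathbb R^d$ satisfies
$$\mathbb P(|k_1|\le\theta/\eta)\le\varepsilon/2.$$
Take $\mathcal H_y,H,c$ from Lemma 3.5.

**Step 3:** Put
$$Q=\Big(\frac{\operatorname{diam}P+2\beta}{\beta}\Big)^3,\qquad\alpha=\frac{c\theta}{8Q}.$$
Choose an integer $n>1/\alpha$, and then an integer $J$ such that $\delta=(1-1/n)^J$ satisfies $5H\delta\le\varepsilon/4$.

**Step 4:** For each $y$, let $h_1,\dots,h_{JH}$ list every member of $\mathcal H_y$ exactly $J$ times. Define
$$\Pi_y=\Big\{y+\sum_{j=1}^{JH}\lambda^ji_jh_j:\ i_j\in\{0,\dots,n-1\}\Big\}.$$
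Say that $x'$ *follows $x$ along $h$* if their digit strings first differ at a position $j$ with $h_j=h$, and $x'$ has the larger digit there. In that case, the direction of $x'-x$ tends to $h$ as $\lambda\to0$.

Choose $\lambda>0$ so small that $\Pi_y\subset B(y,\tau/16)$ and every such difference lies in $K_y$, with direction within $\alpha/2$ of $h$. Then choose $\rho_1\in(0,\beta/2]$ so small that, for every such pair,
$$u\ne u',\qquad\Big\|\frac{u'-u}{\|u'-u\|}-h\Big\|\le\alpha\qquad\big(u\in B(x,2\rho_1),\ u'\in B(x',2\rho_1)\big). \tag{3.9}$$

**Step 5:** Set $\Pi=\bigcup_{y\in P}\Pi_y$ and $\Sigma=W\Pi$.

All the sets $\Pi_y$ have $n^{JH}$ points. Join the points of $\Pi_y$ in lexicographic order, and extend the resulting polygonal line parallel to $\nu_y$ at both ends. Since its segments have directions in $K_y$, this gives an admissible arc. We use these arcs in Construction 3.1.

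**Lemma 3.6.** *Let $h\in\mathcal H_y$. Every subset of $\Pi_y$ with more than $\delta|\Pi_y|$ points contains a sequence $x_1,\dots,x_n$ in which each point after the first follows its predecessor along $h$.*

*Proof.* Suppose there is no such sequence. At each of the $J$ positions with $h_j=h$, every prefix then has at most $n-1$ one-digit extensions that lead to points of the subset. The subset therefore occupies at most a fraction $(1-1/n)^J$ of $\Pi_y$. $\square$

**Theorem 3.1.** *Let $d\ge4$ and $\varepsilon\in(0,1)$. There are a finite set $\Sigma\subset\mathbb R^d$ and constants $\rho_0,\Gamma_0>0$ with the following properties.*

*(i) For each $\rho\in(0,\rho_0]$, there is a Lipschitz, strictly pseudo-monotone map $G:\mathbb R^d\to\mathbb R^d$ for which a Gaussian $3\times d$ matrix $F$ satisfies the following with probability at least $1-\varepsilon$. For every $x\in\Sigma$ and every $\|w\|\le\rho_0$, the set $VI(M_{Fx+w},G)$ consists of one point $u^\star$, and*
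$$\|u^\star-x\|\le\rho+\Gamma_0\|w\|.$$
*The same statement holds with $\rho=0$ for a strictly pseudo-monotone set-valued operator with nonempty compact convex values and a closed graph.*

*(ii) Let $\mathcal D$ be any monotone decoder, and let $1\le m\le d-1$. If $x$ is uniform on $\Sigma$ and $F$ is an independent Gaussian $m\times d$ matrix, then*
$$\mathbb P(\mathcal D\text{ recovers }x\text{ within }\rho_0\text{ from }F)\le\varepsilon.$$

*Proof.* Take $\Sigma$ from Construction 3.2 and put $\Gamma_0=21\Gamma R$. Choose $\rho_0>0$ with
$$\rho_0\le\eta\rho_1,\qquad(1+20\Gamma R)\rho_0<\tau.$$
The proof consists of five claims.

**Claim 1.** *Assertion (i) holds.*

Set $G=W^{-1}A_{\rho/2}W^{-1}$. This operator has the required properties by Lemmas 3.2 and 3.3. The substitution $u=W\tilde u$ turns its VIP into the VIP for $A_{\rho/2}$ with measurement matrix $FW=[F_1,\eta F_2]$.

Assume (3.8) and put $E=\ker FW$. Every $h\in E$ satisfies $\|(h_1,h_2,h_3)\|\le\eta R^2\|h\|$. Since $G_0y\in\mathbb R^3\times\{0\}$, each $\tilde x\in\Pi_y$ satisfies
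$$|\langle G_0\tilde x,h\rangle|\le\big(g_*\eta R^2+2\|\tilde x-y\|\big)\|h\|\le\tau\|h\|/4.$$
For the signal $x=W\tilde x$, the transformed feasible set is $\tilde x+e+E$, where $e=(F_1^{-1}w,0)$. Lemma 3.4 gives a unique solution, at distance at most $\rho+21\Gamma R\|w\|$ from $\tilde x$. Since $\|W\|=1$, Claim 1 follows.

For (ii), make the same substitution. The signals now form $\Pi$, and the matrix is $FW$. Conditions (D1) and (D2) are preserved when $A,C$ are replaced by $WAW,W^{-1}C$, which we again call $A,C$. It suffices to bound the probability of recovery within $\rho_1$.

Call $x\in\Pi$ *marginal* if $B(x,\rho_1)$ meets $C$ but $B(x,2\rho_1)\not\subset C$. Call it *wide* if there are $u,u'\in B(x,\rho_1)$ and nonzero $a\in A(u)$, $a'\in A(u')$ such that
$$\min_\pm\|\hat a\pm\hat a'\|\ge\theta.$$
Fix one such choice for each wide point.

**Claim 2.** *A point that is neither marginal nor wide is recovered with probability at most $\varepsilon/2$.*

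If $B(x,2\rho_1)\subset C$, recovery is impossible by (D2), because $\ker FW\ne\{0\}$. We may therefore assume that $B(x,\rho_1)$ misses $C$.

By (D1), recovery requires a nonzero vector in $A(B(x,\rho_1))$ orthogonal to $\ker FW$. Since $x$ is not wide, all nonzero vectors in this set have directions within $\theta$ of $\pm a_0$, for one unit vector $a_0$ independent of $F$.

Choose a unit vector $k$ uniformly in $\ker F$. By rotational invariance, $k$ is uniform on the sphere. Since $W^{-1}k\in\ker FW$, recovery implies
$$|\langle W^{-1}a_0,k\rangle|=|\langle a_0,W^{-1}k\rangle|\le\theta\|W^{-1}k\|\le\theta/\eta.$$
As $\|W^{-1}a_0\|\ge1$, Step 2 of Construction 3.2 proves the claim.

**Claim 3.** *The marginal points occupy at most a fraction $2H\delta$ of each $\Pi_y$.*

For marginal $x$, choose $z\in B(x,2\rho_1)\setminus C$. Since $C$ is convex, there is a unit vector $b$ with $\langle b,z'-z\rangle\le0$ for all $z'\in C$. By Lemma 3.5(i), we can label $x$ with some $(h,\sigma)\in\mathcal H_y\times\{-1,1\}$ such that $\sigma\langle b,h\rangle\ge c$.

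Suppose that $x'$ follows $x$ along $h$ and that both have label $(h,1)$. Choose $z'\in C\cap B(x',\rho_1)$. Since $\alpha<c$, (3.9) gives $\langle b,z'-z\rangle>0$, a contradiction. For label $(h,-1)$, interchange the two points. By Lemma 3.6, each label occupies at most a fraction $\delta$.

**Claim 4.** *The wide points whose chosen pair $(\hat a,\hat a')$ is not aligned for either sign occupy at most a fraction $H\delta$ of each $\Pi_y$.*

Label such a point with a vector $h$ from Lemma 3.5(ii). One of its two normalized vectors has inner product at least $c$ with $h$, and the other has inner product at most $-c$.

Suppose that $x'$ follows $x$ along $h$ and that both have label $h$. Choose the first kind of vector $a\in A(u)$ at $x$, and the second kind $a'\in A(u')$ at $x'$. By (3.9),
$$\langle a,u'-u\rangle>0>\langle a',u'-u\rangle,$$
which contradicts monotonicity. Lemma 3.6 proves the claim.

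Call a wide point of $\Pi_y$ *$\sigma$-aligned* if its chosen pair is $\sigma$-aligned at $y$. Call $y$ *$\sigma$-heavy* if these points occupy more than a fraction $H\delta$ of $\Pi_y$.

**Claim 5.** *For each $\sigma$, the $\sigma$-heavy points of $P$ contain no cycle.*

For a wide point $x$, let $t(x)>0$ be the larger norm of its two chosen vectors. Suppose that $\sigma\omega(y,y')>0$ and that $x\in\Pi_y$, $x'\in\Pi_{y'}$ are $\sigma$-aligned. Take the longer vector $a\in A(u)$ at $x$, and either vector $a'\in A(u')$ at $x'$. By (3.1) and monotonicity,
$$\beta t(x)\le\langle a,u'-u\rangle\le\langle a',u'-u\rangle\le(\operatorname{diam}P+2\beta)\,t(x').$$
Now suppose that $y$ belongs to a cycle of $\sigma$-heavy points. Apply this inequality three times around the cycle, in the reverse direction if $\sigma=-1$. We obtain
$$t(x)\le Q\,t(\tilde x)\qquad\text{for all $\sigma$-aligned }x,\tilde x\in\Pi_y. \tag{3.10}$$

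On the other hand, (2.1) shows that the two vectors at a wide point $x$ differ by at least $\theta t(x)/2$ in norm. By Lemma 3.5(i), we can label $x$ with some $h\in\mathcal H_y$ and name its vectors $a^-,a^+$ so that
$$\langle a^+-a^-,h\rangle\ge c\theta t(x)/2.$$
Since $y$ is $\sigma$-heavy, the $\sigma$-aligned points with some one label $h$ occupy more than a fraction $\delta$. Let $x_1,\dots,x_n$ be the sequence of such points given by Lemma 3.6, and put $t=\max_it(x_i)$. By (3.10),
$$\langle a_i^+-a_i^-,h\rangle\ge\frac{c\theta t}{2Q}=4\alpha t.$$
By monotonicity and (3.9),
$$\langle a_{i+1}^--a_i^+,h\rangle\ge-2\alpha t.$$
Summing these inequalities yields
$$2t\ge\langle a_n^+-a_1^-,h\rangle\ge2n\alpha t>2t,$$
a contradiction. This proves Claim 5.

By Lemma 3.1, at most a fraction $\varepsilon/8$ of $P$ is $\sigma$-heavy for each sign. Hence the marginal and wide points together occupy at most a fraction
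$$2H\delta+H\delta+2H\delta+\frac{2\varepsilon}8\le\frac\varepsilon2$$
of $\Pi$. Claim 2 now gives (ii). $\square$

**Remark 3.2.** Assertion (ii) also holds for the decoder $VI(M_v,\nabla f)$ when $f:\mathbb R^d\to\mathbb R$ is differentiable and pseudoconvex. In this case $C=\{\nabla f=0\}=\operatorname{argmin}f$ is convex, and
$$\langle\nabla f(u),u'-u\rangle>0\quad\Longrightarrow\quad f(u')>f(u).$$
Claims 2 and 3 are unchanged. The displayed inequalities in Claim 4 would give both $f(u')>f(u)$ and $f(u)>f(u')$. In Claim 5, (3.1) would make $f$ increase strictly around a cycle. Thus the advantage in Theorem 3.1 cannot be obtained by relaxing convexity to pseudoconvexity within optimization.

## 4. Monotone decoders and convex regularization

We now show that monotone decoders have no comparable advantage over convex programs. The first lemma converts recovery into a Gaussian distance bound. Its second part is related to a comparison proved for subdifferentials by Foygel and Mackey [10].

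**Lemma 4.1.** *Let $B\subset\mathbb R^d$ be closed and convex, and let $K$ be the closure of $\bigcup_{t>0}tB$. Suppose that, for a Gaussian $m\times d$ matrix $F$, the range of $F^T$ contains a nonzero vector of $B$ with probability at least $1/2$. Then*
$$\|\operatorname{dist}(Z,K)\|_2\le\sqrt m+2,$$
*and some $t>0$ satisfies $\|\operatorname{dist}(Z,tB)\|_2\le\sqrt m+8$.*

*Proof.* Let $E$ be the set of unit vectors in the polar cone of $K$. If $E$ is empty, the first assertion is immediate. Otherwise
$$\min_{\|\lambda\|=1}\max_{u\in E}\langle\lambda,Fu\rangle$$
is a $1$-Lipschitz function of $F$ that is nonpositive with probability at least $1/2$. Lemmas 2.1 and 2.2 give $\varpi(E)\le\sqrt m+1$. Since $\operatorname{dist}(z,K)=(\max_{u\in E}\langle z,u\rangle)_+$, the first assertion follows from the variance bound.

Choose a measurable, positive, rational-valued function $t(z)$ with
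$$\operatorname{dist}(z,t(z)B)\le\operatorname{dist}(z,K)+1.$$
Let $t>0$ be a median of $t(Z)$, and put $B_-=\bigcup_{0<s\le t}sB$ and $B_+=\bigcup_{s\ge t}sB$. By convexity, every segment from $B_-$ to $B_+$ meets $tB$. Therefore
$$\operatorname{dist}(z,tB)\le\max_\pm\operatorname{dist}(z,B_\pm).$$
Each function $\operatorname{dist}(\cdot,B_\pm)-\operatorname{dist}(\cdot,K)$ is nonnegative and $2$-Lipschitz, and has a Gaussian median at most $1$. By Lemma 2.1, its second moment is at most $13$. The maximum of the two thus has $L^2$ norm less than $6$. $\square$

In the next two results, $\Sigma$ is an arbitrary finite subset of $\mathbb R^d$ and $\mathcal D$ is a monotone decoder. We assume:

$(C_4)$ For each $x\in\Sigma$, the decoder $\mathcal D$ recovers $x$ exactly from $m(x)\ge1$ Gaussian measurements with probability at least $1/2$.

The proof below splits Gaussian measure into strongly log-concave pieces, a device also used by Hua, Song and Tudose [13] for a different problem.

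**Lemma 4.2.** *Under $(C_4)$, for every nonempty $\Sigma'\subset\Sigma$, the polytope $\operatorname{conv}\Sigma'$ has a vertex $x$ whose normal cone $N$ satisfies*
$$\|\operatorname{dist}(Z,N)\|_2\le2\sqrt{m(x)}+16.$$

*Proof.* Let $x_1,\dots,x_k$ be the vertices and $N_1,\dots,N_k$ their normal cones. The case $k=1$ is immediate, so assume $k\ge2$. Let $A,C$ be as in Definition 2.1.

Suppose first that all vertices belong to $C$. By (D2), exact recovery of $x_1$ implies
$$0\notin\operatorname{conv}\{F(x_j-x_1):j\ge2\}.$$
Strict separation then gives a nonzero vector of $N_1$ in the range of $F^T$. Lemma 4.1 proves the assertion.

Now suppose that $\mathcal I=\{i:x_i\notin C\}$ is nonempty. For $i\in\mathcal I$, (D1) and Lemma 4.1 give $t_i>0$ such that the projection $P_i$ onto $t_iA(x_i)$ satisfies
$$\|Z-P_iZ\|_2\le\varrho_i:=\sqrt{m(x_i)}+8.$$
For $\sigma>0$, define
$$q_i(z)=\frac{e^{\langle x_i,z\rangle/\sigma}}{\sum_je^{\langle x_j,z\rangle/\sigma}},\qquad p_i=\mathbb Eq_i(Z).$$
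Let $T_i$ be the Brenier map from the standard Gaussian measure to the measure with density $q_i/p_i$ relative to it. The function $-\log q_i$ is smooth and convex, with bounded Hessian. Lemma 2.3, applied in both directions, shows that $T_i$ is bi-Lipschitz and that $0\prec\nabla T_i\preceq I$ almost everywhere.

Put $b_i=t_i^{-1}P_i\circ T_i^{-1}$ for $i\in\mathcal I$, and $b_i=0$ otherwise. In both cases, $b_i(z)\in A(x_i)$. Since $\sigma\nabla q_i=q_i\sum_jq_j(x_i-x_j)$, monotonicity gives
$$\sum_i\langle b_i,\nabla q_i\rangle=\frac1{2\sigma}\sum_{i,j}q_iq_j\langle b_i-b_j,x_i-x_j\rangle\ge0. \tag{4.1}$$

A projection onto a closed convex set is the gradient of a convex function, so $\nabla P_i$ is symmetric and positive semidefinite almost everywhere. Hence, for $i\in\mathcal I$,
$$t_i(\operatorname{div}b_i)(T_iz)=\operatorname{tr}\big(\nabla P_i(z)\,\nabla T_i(z)^{-1}\big)\ge\operatorname{div}P_i(z).$$
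Two Gaussian integrations by parts now give
$$\mathbb E\langle b_i(Z),\nabla q_i(Z)\rangle=\mathbb E\big[q_i(Z)\big(\langle Z,b_i(Z)\rangle-\operatorname{div}b_i(Z)\big)\big]\le\frac{p_i}{t_i}\,\mathbb E\langle T_iZ-Z,P_iZ\rangle.$$
By (4.1), some $i\in\mathcal I$ satisfies $\mathbb E\langle Z-T_iZ,P_iZ\rangle\le0$. For this index, set $\Delta=\|Z-T_iZ\|_2$. Then
$$\tfrac12\big(\Delta^2+d-\|T_iZ\|_2^2\big)=\mathbb E\langle Z-T_iZ,Z\rangle\le\mathbb E\langle Z-T_iZ,Z-P_iZ\rangle\le\Delta\varrho_i.$$
Solving this quadratic inequality and using the triangle inequality, we obtain
$$\|\operatorname{dist}(Z,N_i)\|_2\le2\varrho_i+\big|d-\|T_iZ\|_2^2\big|^{1/2}+\|\operatorname{dist}(T_iZ,N_i)\|_2. \tag{4.2}$$

Let $\sigma\to0$ along a sequence on which $i$ is constant. Then $q_i$ tends almost everywhere to the indicator of $N_i$, which has positive Gaussian measure. Since $N_i$ is a cone, $\mathbb E[\|Z\|^2\mid Z\in N_i]=d$. By dominated convergence, the last two terms in (4.2) tend to zero. $\square$

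**Theorem 4.1.** *Let $\Sigma\subset\mathbb R^d$ be finite, and let $\mathcal D$ be a monotone decoder satisfying $(C_4)$. There is a polyhedral convex function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, finite on $\Sigma$, with the following property. If $x\in\Sigma$, $t>0$ and*
$$m\ge\big(2\sqrt{m(x)}+18+t\big)^2,$$
*then, for a Gaussian $m\times d$ matrix $F$, the point $x$ is the unique minimizer of $f$ on $M_{Fx}$ with probability at least $1-e^{-t^2/2}$.*

*Proof.* Repeatedly remove a vertex supplied by Lemma 4.2, and number the points in reverse order of removal. Then each $x_k$ is a vertex of $\operatorname{conv}\{x_1,\dots,x_k\}$. For $k\ge2$, the set $E_k$ of unit vectors in $\operatorname{cone}\{x_j-x_k:j<k\}$ satisfies
$$\varpi(E_k)\le2\sqrt{m(x_k)}+16,$$
because $\langle z,u\rangle$ is at most the distance from $z$ to the normal cone for every $u\in E_k$.

For a large number $L$, define
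$$f(u)=\min\Big\{\sum_j\vartheta_jL^j:\ \vartheta_j\ge0,\ \sum_j\vartheta_j=1,\ \sum_j\vartheta_jx_j=u\Big\},$$
with value $+\infty$ outside $\operatorname{conv}\Sigma$. If $f(u)\le f(x_k)$, then $f(u)\le L^k$, and a minimizing $\vartheta$ satisfies
$$(L-1)\sum_{j>k}\vartheta_j\le\sum_{j<k}\vartheta_j. \tag{4.3}$$
For $k=1$, this forces $u=x_1$. For $k\ge2$, we have
$$\Big\|\sum_{j<k}\vartheta_j(x_j-x_k)\Big\|\ge\operatorname{dist}\big(x_k,\operatorname{conv}\{x_j:j<k\}\big)\sum_{j<k}\vartheta_j,$$
and the distance on the right is positive. By (4.3), the direction of any such nonzero $u-x_k$ is within $O(1/L)$ of $E_k$, uniformly in $u$.

Take $L$ so large that, for every $k\ge2$, the closure $E_k'$ of these directions satisfies $\varpi(E_k')\le2\sqrt{m(x_k)}+17$. If $E_k'$ is empty, there is nothing to prove. Otherwise Lemma 2.2, applied to $F^T$, gives
$$\mathbb E\min_{u\in E_k'}\|Fu\|\ge\sqrt m-1-\varpi(E_k')\ge t.$$
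By Lemma 2.1, this minimum is positive with probability at least $1-e^{-t^2/2}$. On that event, $x_k$ is the unique minimizer. $\square$

## 5. Application to the restoration problem

Let $A$ be maximal monotone. Each of the following schemes for (1.2) is a monotone decoder, so Theorems 3.1(ii) and 4.1 apply to it.

1. **Constrained restoration.** Take $VI(M_v,A)$. This includes minimization over $M_v$ of a finite-valued or polyhedral convex function.

2. **Penalized restoration.** Take the solutions of
$$0\in F^T(Fu-v)+\lambda A(u),$$
where $\lambda>0$ may depend arbitrarily on $F$ and $v$. This includes the LASSO and least squares with any proper, lower semicontinuous convex penalty.

3. **Plug-and-play restoration.** Take the fixed points of
$$u\mapsto D\big(u-\lambda F^T(Fu-v)\big),$$
where $\lambda>0$ and $D:\mathbb R^d\to\mathbb R^d$ is firmly nonexpansive. Here $A=D^{-1}-I$ is maximal monotone [2].

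4. **Common solutions.** Intersect the output of any of these schemes with $\operatorname{Fix}(S)$, where $S:\mathbb R^d\to\mathbb R^d$ is a fixed quasi-nonexpansive map.

In the first three cases, every output $u$ has a vector of $A(u)$ in the range of $F^T$, and every zero of $A$ in $M_v$ is an output. Thus (D1) and (D2) hold with $C=A^{-1}(0)$. In the fourth case, use the convex set $C=A^{-1}(0)\cap\operatorname{Fix}(S)$. Taking $A$ to be the normal cone of $M$ in the second case, and then applying the fourth, gives the restoration model of [16, Section 6].

In contrast, the single-valued operators in Theorem 3.1(i) satisfy the pseudo-monotonicity, Lipschitz and continuity assumptions of [16]. Their VIPs can be solved by standard projection methods.

**Corollary 5.1.** *Let $G$ be a single-valued operator from Theorem 3.1(i), with Lipschitz constant $L_G$, and let $F$ belong to the event in that assertion. Let $v=Fx+w$, where $x\in\Sigma$ and $\|w\|\le\rho_0$. For $0<\lambda<1/L_G$ and $u_0\in M_v$, the iteration*
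$$z_k=P_{M_v}(u_k-\lambda Gu_k),\qquad u_{k+1}=P_{M_v}(u_k-\lambda Gz_k)$$
*converges to a point within $\rho+\Gamma_0\|w\|$ of $x$.*

*Proof.* For a Lipschitz pseudo-monotone VIP in $\mathbb R^d$ with a solution, the extragradient method with this step size converges to a solution [9, Chapter 12]. Theorem 3.1(i) gives the error bound. $\square$

Each projection here requires only a $3\times3$ linear system. However, the Lipschitz constant and the description of $G$ can be very large, and no bound on running time is claimed.

## 6. Conclusions

Pseudo-monotonicity can change how much data a restoration problem requires. In every dimension $d\ge4$, we constructed a finite class that a pseudo-monotone VIP restores from three Gaussian measurements. On the same class, every monotone decoder fails with high probability to reach a fixed small tolerance from $d-1$ measurements. For exact Gaussian recovery of finite classes, we also showed that monotone decoders improve on convex regularizers by at most a factor of four, up to lower-order terms.

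We do not know whether two measurements would suffice in Theorem 3.1, or whether the factor four in Theorem 4.1 is optimal. It also remains open whether a large pseudo-monotone advantage occurs for signal classes used in practice.
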